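# THE MINIMUM VALUE STATE PROBLEM IN RANDOM NARROW NETWORKS: LATTICE-BASED HARDNESS OVER BINARY STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minimum Value State (MVS) problem asks for a state that minimizes the value head of an actor-critic network. It is known to be **NP-hard**, but the hard networks are specially constructed. We prove that it is already hard at random initialization. Consider binary states of length $n$ and one hidden layer of $m$ ReLUs, with standard Gaussian weights, zero biases, and $n=m^c$ for a fixed integer $c\ge 25$. Assume that the shortest independent vectors problem on lattices is hard to approximate within polynomial factors in the worst case. Then no polynomial-time algorithm finds a minimum value state, or computes its value, with probability $m^{-1/2}$. Finding a state remains hard if an additive error of $m^{-5}n^{-1/2}$ is allowed. This tolerance is tight up to a polynomial in $m$, since rounding a linear program achieves error $m^{4}n^{-1/2}$ with high probability.

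***Index Terms***— Minimum Value State, ReLU Networks, Average-Case Complexity, Lattices, Integer Programming

## 1. INTRODUCTION

An actor-critic agent carries its own estimate of how favorable each state is, so its weak points can be sought by minimizing that estimate. Velasquez, Alkhouri, Bissey, Barak, and Atia [1] formalized this task as the Minimum Value State (MVS) problem. They proved it **NP-hard** and used integer programming to generate discrete board states for adversarial training. Their proof wires a network to encode a graph. It therefore leaves open whether MVS is easy for networks that no adversary has designed. The most basic such networks are those from which training starts, with independent Gaussian weights and zero biases [2]. We show that MVS over binary states is intractable for almost all of them, under a standard lattice assumption, when there is one hidden layer of width $m$ and there are $n=m^c$ inputs for a fixed integer $c\ge25$.

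We make three contributions in this setting. First, we prove unconditionally that, with high probability, every nearly optimal state lies very close to the kinks of a constant fraction of the ReLUs, and that these ReLUs can be identified in advance. Second, we hide a lattice problem in their weights. An efficient algorithm that finds the optimal state or its value on even an $m^{-1/2}$ fraction of networks would then approximate shortest independent vectors in *every* lattice. Third, we give an efficient algorithm whose additive error matches our lower bound for finding states, up to a polynomial in $m$.

The conclusion is stronger than worst-case hardness, and the assumption is stronger than $\mathbf{P}\ne\mathbf{NP}$. The restriction to binary states is essential. Over the solid cube $[0,1]^n$, the same random networks are minimized by a linear program with high probability.

### 1.1. Related Work

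Worst-case hardness of ReLU verification was established in [3] and extended to very simple architectures in [4], [5]. The work in [6] adds inapproximability and hardness parameterized by the input dimension. The closest result on random weights is due to Soltanalian [7], who shows that exact verification stays hard when small Gaussian noise is added to an adversarial network. There, the hardness comes from a formula encoded in the base network, which survives the noise. Our networks consist of noise alone. To our knowledge, no reduction from a worst-case problem to minimizing such networks was known. We do not expect to replace our assumption by $\mathbf{P}\ne\mathbf{NP}$, since there are general barriers to deriving average-case hardness from **NP**-hardness [8].

Our proof connects two other lines of work. Vafa and Vaikuntanathan [9], building on Micciancio and Regev [10], derived from lattice assumptions that it is hard to find a sign vector almost orthogonal to given Gaussian vectors. Our encoding step follows their idea. Related hardness has been used to hide colliding inputs in networks with a random first layer [11]. Separately, Dyer and Frieze [12] and Borst, Dadush, Huiberts, and Tiwari [13] bounded the integrality gaps of random integer programs by repairing the fractional optimum with columns of small reduced cost. Lemmas 3.2 and 3.5 are self-contained versions of their method. What we add is the link between the two: a lower bound on predictable dual multipliers, which forces any minimizer of the network to solve the orthogonality problem.

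## 2. THE COMPLEXITY OF MINIMIZING A RANDOM VALUE HEAD

We reduce from the following problem, introduced by Ajtai [14]. Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max(t,0)$.

**Definition 2.1** (Short Integer Solution (SIS))**.** Given a uniformly random matrix $A\in\mathbb Z_q^{h\times M}$ and a bound $\beta$, find a nonzero $x\in\mathbb Z^M$ with $Ax\equiv0\pmod q$ and $\|x\|\le\beta$.

The problem $\mathrm{SIVP}_\gamma$ asks for $h$ linearly independent vectors in a given $h$-dimensional lattice whose maximum length is within a factor $\gamma$ of optimal. Our *lattice assumption* is that no randomized polynomial-time algorithm solves it on all lattices for any polynomial $\gamma(h)$.

We use the following result [15, Proposition 5.7]. Let $M$ and $\beta$ be polynomially bounded in $h$, and let $q\ge\beta\cdot\omega(\sqrt{h\log h})$ be prime. If SIS can be solved in polynomial time with inverse-polynomial probability, then $\mathrm{SIVP}_\gamma$ can be solved in randomized polynomial time for some $\gamma=\beta\cdot\tilde O(\sqrt h)$.

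**Definition 2.2** (Random MVS)**.** Let the output weights $a_1,\dots,a_m$ and all entries of $w_1,\dots,w_m\in\mathbb R^n$ be independent standard Gaussians, and set
$$v(s)=\sum_{j=1}^m a_j\,(w_j\cdot s)_+ .$$
The input is the network $\tilde v$ obtained by truncating each weight toward zero to $\ell=\lceil8\log_2n\rceil$ binary places. A state $s\in\{0,1\}^n$ has *error* $\tilde v(s)-\min_{\{0,1\}^n}\tilde v$.

Other layer variances, such as those of [2], only multiply $v$ by a positive constant.

**Theorem 2.3.** *Fix an integer $c\ge25$ and let $n=m^c$. Under the lattice assumption, no randomized polynomial-time algorithm for Random MVS does either of the following with probability at least $m^{-1/2}$ for all large $m$:*

*(a) output a state with error at most $m^{-5}n^{-1/2}$;*

*(b) output a number within $n^{-6}$ of $\min_{\{0,1\}^n}\tilde v$.*

From now on $n=m^c$, the width $m$ is sufficiently large, and $L=\lceil\ln n\rceil=O(\log m)$. Constants may depend on $c$, and "w.h.p." means with probability $1-O(1/m)$. Define
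$$P=\{j:a_j>0\},\quad Q=\{j:a_j<0\},\quad \sigma^2=\sum_{j\in Q}a_j^2,\quad g=\frac1\sigma\sum_{j\in Q}|a_j|w_j .$$
Let $s^0$ be the indicator vector of $\{i:g_i>0\}$, and let $v^*=\min_{\{0,1\}^n}v$. Call $a$ *regular* if
$$\|a\|^2\le2m,\qquad\sigma\ge1,\qquad\min_j|a_j|\ge m^{-2},\qquad|P|\ge m/3 .$$
W.h.p., $a$ is regular and all hidden weights have magnitude at most $L$. For any network with regular $a$ and hidden weights of magnitude at most $L+1$,
$$|\tilde v-v|\le2^{-\ell}n\big(m(L+1)+2m\big)\le n^{-6}\quad\text{on }[0,1]^n. \tag{1}$$

The reduction rests on the following unconditional statement, proved in Section 3.

**Proposition 2.4.** *W.h.p., both of the following hold.*

*(i) Every $s\in\{0,1\}^n$ with $v(s)\le v^*+2m^{-5}n^{-1/2}$ is nonzero and satisfies $|w_j\cdot s|\le m^{-2}$ for all $j\in P$ with $w_j\cdot s^0>0$.*

*(ii) The binary minimizer $s^*$ of $v$ is unique, every other binary state has value at least $v^*+n^{-2}$, and $w_j\cdot s^*\ge0$ for all $j\in Q$.*

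*Proof of Theorem 2.3.* Call a binary state *good* if $v(s)\le v^*+2m^{-5}n^{-1/2}$. A *lister* is a polynomial-time procedure that receives the Gaussian network $v$ and, with probability $\Omega(m^{-1/2})$, outputs a list containing a good state. We show that a lister solves SIS, and then that each of (a) and (b) provides a lister.

We describe the reduction using real Gaussians. They enter only through polynomially many roundings and sign tests, so sampling them to $\ell+m$ binary places changes the outcome with probability $e^{-\Omega(m)}$.

*A lister solves SIS.* Given $h$, take $m=8h$, $M=h+n$, a prime $q\in[n^2,2n^2]$, and $\beta=q/h$. These parameters satisfy the conditions of [15]. Split the SIS matrix as $A=[A_1\mid A_2]$ with $A_1$ square. With probability $1-O(1/q)$ the matrix $A_1$ is invertible, and then $\bar A=A_1^{-1}A_2$ is uniform in $\mathbb Z_q^{h\times n}$.

Let $\Lambda=\lceil\sqrt m\rceil$ and $\psi(\xi)=\lfloor q\Lambda\xi\rfloor\bmod q$. For standard Gaussian $\xi$, Poisson summation shows that $\Lambda\xi\bmod1$ has density
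$$\sum_{k\in\mathbb Z}e^{-2\pi^2\Lambda^2k^2}\cos(2\pi kx)=1\pm e^{-\Omega(m)}.$$
Hence $\psi(\xi)$ takes each value with probability $(1\pm e^{-\Omega(m)})/q$. Sample a matrix $C\in\mathbb R^{h\times n}$ whose entries are independent standard Gaussians conditioned on $\psi(C_{ji})=\bar A_{ji}$. Rejection sampling with $mq$ trials per entry fails with probability $e^{-\Omega(m)}$. Up to total variation distance $e^{-\Omega(m)}$, we may thus treat $C$ as a standard Gaussian matrix with $\psi(C)=\bar A$.

Next draw an independent Gaussian network and compute $s^0$. Given $a$ and $s^0\ne0$, the events $w_j\cdot s^0>0$ for $j\in P$ are independent and have probability $1/2$. W.h.p., at least $h$ of them occur. Replace the first $h$ such vectors $w_j$ by $\pm C_1,\dots,\pm C_h$, the rows of $C$, with signs chosen to make the inner products with $s^0$ positive. If there are fewer than $h$, leave the network unchanged.

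Conditionally on $a$, the rows in $Q$, and the outcomes of these events, each replaced row and its replacement are standard Gaussians conditioned on the same halfspace. The new network therefore has exactly the Gaussian law.

Run the lister on it. With probability $\Omega(m^{-1/2})-O(1/m)$, the replacement took place, Proposition 2.4(i) holds, and the list contains a good state $s$. Then $s\ne0$ and $\|Cs\|_\infty\le m^{-2}$. Define integers $e_j=\sum_i\lfloor q\Lambda C_{ji}\rfloor s_i$. We have $e\equiv\bar As\pmod q$ and
$$|e_j|\le q\Lambda m^{-2}+n\le3qm^{-3/2}.$$
The nonzero vector $x=(-e,s)$ satisfies $Ax\equiv A_1(\bar As-e)\equiv0$ and
$$\|x\|\le3q\sqrt h\,m^{-3/2}+\sqrt n\le\beta .$$
Testing every listed state thus solves SIS with probability $\Omega(m^{-1/2})$, contrary to the lattice assumption.

*Part (a).* By (1), a state with error at most $m^{-5}n^{-1/2}$ is good, except on an event of probability $O(1/m)$. An algorithm for (a) is therefore a lister.

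*Part (b).* We recover the state from values by list decoding, in the spirit of [16]. Let $p\in[m,2m]$ be prime. For regular $a$, let $j$ be the first index in $Q$. For $y\in\{0,\dots,p-1\}^n$, obtain $v_y$ from $v$ by adding $n^{-5}y/|a_j|$ to $w_j$. If $a$ is not regular, put $v_y=v$.

The shift has length at most $1/n$, so the law of $v_y$ is within total variation distance $1/n$ of that of $v$. Choose the coins of the algorithm for (b) once, and use them for all $y$. By averaging, with probability at least $m^{-1/2}/3$ over $v$ and these coins, it answers correctly on $\tilde v_y$ for at least an $m^{-1/2}/3$ fraction of the vectors $y$.

Suppose that this happens, and that the conditions for (1) and the conclusion of Proposition 2.4(ii) hold. Since $|v_y-v|\le2mn^{-4}$ on the cube, $s^*$ minimizes every $v_y$. Since $w_j\cdot s^*\ge0$ and $y\cdot s^*\ge0$,
$$\min_{\{0,1\}^n}v_y=v^*-n^{-5}\,y\cdot s^* .$$
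Try every multiple $V$ of $n^{-6}$ in $[-n^2,n^2]$. One of them is within $n^{-6}$ of $v^*$. For that $V$ and any correct answer $V_y$, the integer nearest to $n^5(V-V_y)$ is $y\cdot s^*$. Reducing modulo $p$ gives query access to a function $\mathbb F_p^n\to\mathbb F_p$ that agrees with $y\mapsto y\cdot s^*$ on a fraction at least $1/p+m^{-1/2}/4$ of its inputs.

The algorithm of Goldreich, Rubinfeld, and Sudan [17] lists, with probability at least $1/2$ and in time polynomial in $n$, $p$ and $1/\varepsilon$, all linear functions that agree with a queried function on a fraction at least $1/p+\varepsilon$ of inputs. The union of its lists over all $V$ contains $s^*$ with overall probability $\Omega(m^{-1/2})$. This is a lister. □

## 3. METHODOLOGY

We prove Proposition 2.4 by comparing the network with a linear program. Fix a regular $a$, and put $f=v/\sigma$ and $\alpha_j=|a_j|/\sigma$. Then
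$$\alpha_j\ge m^{-3},\qquad\sum_{j}\alpha_j^2\le2m,\qquad\sum_{j\in Q}\alpha_j^2=1 .$$
Let $d=|P|$, and let $B\in\mathbb R^{d\times n}$ have rows $w_j$, $j\in P$, and columns $b_1,\dots,b_n$. The entries of $g$ and $B$ are independent standard Gaussians. Write $\kappa=1/\sqrt{2\pi}$ and $z=Bs^0$.

Given $g$, the entries of $z$ are independent centered Gaussians of variance $\|s^0\|^2$, which w.h.p. lies in $[n/4,n]$. Thus, w.h.p.,
$$\max_{j,i}|w_{ji}|\le L,\qquad\|z\|\le2\sqrt{mn},\qquad\min_{j\in P}|z_j|\ge m^{-2}\sqrt n . \tag{2}$$

**Handling Negative Output Weights:** The ReLUs in $Q$ make $f$ nonconvex. Replacing each of them by its linear input gives the convex upper bound
$$u(x)=-g\cdot x+\sum_{j\in P}\alpha_j\big((Bx)_j\big)_+\ \ge\ f(x).$$

**Lemma 3.1.** *W.h.p., $u(s^0)\le-\kappa n+4m\sqrt n$, and every $x\in[0,1]^n$ with $f(x)\le u(s^0)+1$ satisfies $w_j\cdot x\ge0$ for all $j\in Q$. In particular, $f(x)=u(x)$ for such $x$.*

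*Proof.* For $T\subseteq Q$, let $G_T=\sum_i\big(\sum_{j\in T}\alpha_jw_{ji}\big)_+$. Its mean is $\kappa n(\sum_{j\in T}\alpha_j^2)^{1/2}$, and it is a $\sqrt n$-Lipschitz function of the hidden weights. By Gaussian concentration, it deviates from its mean by more than $m\sqrt n$ with probability at most $2e^{-m^2/2}$. W.h.p., this occurs for no $T$. Then (2) gives
$$u(s^0)\le-G_Q+\sqrt{2m}\,\|z\|\le-\kappa n+4m\sqrt n .$$
If $T=\{j\in Q:w_j\cdot x\ge0\}$ is a proper subset of $Q$, then
$$f(x)\ge-G_T\ge-\kappa n\big(1-m^{-6}/2\big)-m\sqrt n>u(s^0)+1. \qquad\square$$

**Handling Subset Sums:** To repair a fractional solution, we need sums of Gaussian columns that hit a very small target.

**Lemma 3.2.** *Let $k\ge2$ and $d\ln k\le2(k-1)$. Let $\xi_{ij}$, $1\le i,j\le k$, be independent standard Gaussian vectors in $\mathbb R^d$. Suppose $U\subseteq\{x:\|x\|\le k\}$ has measure at least $k^{-k}$ under $N(0,kI)$. With probability at least $1/600$, some $\omega\in\{1,\dots,k\}^k$ satisfies $\sum_i\xi_{i\omega_i}\in U$.*

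*Proof.* Let $X$ count such $\omega$, so $\mathbb EX\ge1$. If $\omega$ and $\omega'$ agree in $J<k$ positions, their sums are $N(0,kI)$ vectors with correlation $\theta=J/k$. At $(x,y)\in U\times U$, their joint density divided by the product of the marginals is
$$(1-\theta^2)^{-d/2}\exp\!\left(\frac{2\theta\,x\cdot y-\theta^2(\|x\|^2+\|y\|^2)}{2k(1-\theta^2)}\right).$$
Since $2x\cdot y\le\|x\|^2+\|y\|^2\le2k^2$, the exponential is at most $e^{\theta k}=e^J$. Concavity of $J\mapsto\ln(1-J/k)$ on $[0,k-1]$ gives $1-\theta^2\ge1-\theta\ge k^{-J/(k-1)}$, so the first factor is also at most $e^J$.

For a uniformly random pair $(\omega,\omega')$, the count $J$ is binomial with parameters $k$ and $1/k$. Hence $\mathbb Ee^{2J}\le e^{e^2-1}<599$, and
$$\mathbb EX^2\le\mathbb EX+599(\mathbb EX)^2\le600(\mathbb EX)^2 .$$
The claim follows from $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. □

**Handling Dependence on the Multipliers:** The optimal dual multipliers depend on all the weights, so we prove our estimates simultaneously for a grid of multipliers. For $\lambda\in\mathbb R^d$, let $r_i^\lambda=g_i-\lambda\cdot b_i$, and let $s^\lambda$ be the indicator vector of $\{i:r^\lambda_i>0\}$. Put
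$$\rho=m/\sqrt n,\qquad\Gamma=\{\lambda\in(n^{-3}\mathbb Z)^d:\|\lambda\|\le2\rho\}.$$
Note that $|\Gamma|\le n^{3m}=e^{O(mL)}$.

**Lemma 3.3.** *W.h.p., the following hold for every $\lambda\in\Gamma$.*

*(i) At most $4m$ indices satisfy $|r_i^\lambda|\le n^{-2}$.*

*(ii) $\|Bs^\lambda-z+\kappa n\lambda\|_\infty\le m^2n^{1/4}$.*

*(iii) For every $t\in\mathbb R^d$ with $\|t\|\le m^2/2$, there is a set $S$ of $m^2$ indices, each with $-10m^6/n\le r_i^\lambda<0$, such that $\|\sum_{i\in S}b_i-t\|\le1/n$.*

*Proof.* Fix $\lambda\in\Gamma$ and write $r_i=r_i^\lambda$. Gaussian regression gives
$$b_i=-\frac{r_i\lambda}{1+\|\lambda\|^2}+\Sigma^{1/2}\xi_i,\qquad\Sigma=I-\frac{\lambda\lambda^{\mathsf T}}{1+\|\lambda\|^2}. \tag{3}$$
Here the $r_i\sim N(0,1+\|\lambda\|^2)$ and the standard Gaussian vectors $\xi_i$ are all independent. The eigenvalues of $\Sigma$ lie in $[1/2,1]$.

(i) Each index qualifies with probability at most $n^{-2}$. The failure probability is at most $\binom n{4m}n^{-8m}\le n^{-4m}$.

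(ii) The $j$th entry of $Bs^\lambda-z$ is the sum of the independent variables $Y_i=B_{ji}(s_i^\lambda-s_i^0)$. We have $\mathbb E[B_{ji}s_i^0]=0$, so (3) gives
$$\mathbb EY_i=-\kappa\lambda_j\big/\sqrt{1+\|\lambda\|^2}.$$
The mean of the sum is thus within $n(2\rho)^3\le1$ of $-\kappa n\lambda_j$. Also,
$$\Pr[s_i^\lambda\ne s_i^0]=\pi^{-1}\arctan\|\lambda\|\le2\rho .$$
Replace $Y_i$ by zero when $|B_{ji}|>L$. This changes nothing under (2), and it shifts the mean of the sum by at most $ne^{-L^2/2}\le1$. The new variables are bounded by $L$ and have total variance at most $2\rho nL^2=2m\sqrt nL^2$. By Bernstein's inequality, a deviation of $m^2n^{1/4}/2$ has probability $e^{-\Omega(m^3/L^2)}$.

(iii) The density of $r_i$ exceeds $1/3$ on $[-10m^6/n,0)$. By a Chernoff bound, at least $m^6$ of the $r_i$ fall in this interval, except with probability $e^{-\Omega(m^6)}$. Condition on all the $r_i$, put $k=m^2$, and form $m^2$ disjoint blocks of $k^2$ such indices.

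Cover the ball of radius $k/\sqrt2$ by $e^{O(mL)}$ cubes of side $1/(2mn)$, each contained in the ball of radius $k$. Under $N(0,kI)$, each cube has measure at least
$$(2mn)^{-d}(2\pi k)^{-d/2}e^{-k/2}\ge k^{-k}.$$
Apply Lemma 3.2 to the blocks independently. Except with probability $e^{O(mL)-m^2/600}$, every cube contains a sum of $k$ distinct vectors $\xi_i$ from one block.

Given $t$, let $S$ index such a sum in the cube containing $\Sigma^{-1/2}t$. By (3),
$$\Big\|\sum_{i\in S}b_i-t\Big\|\le\frac1{2n}+m^2\cdot\frac{10m^6}n\cdot2\rho\le\frac1n .$$

A union bound over $\lambda\in\Gamma$, and over $j$ in (ii), completes the proof. □

We now assume (2) and the conclusions of Lemmas 3.1 and 3.3. The next two lemmas are deterministic consequences.

**Handling the Linear Program:** Consider
$$Z=\max\{g\cdot x:\ Bx\le0,\ x\in[0,1]^n\}. \tag{4}$$
By duality, $Z=\min_{\lambda\ge0}D(\lambda)$, where
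$$D(\lambda)=\max_{x\in[0,1]^n}(g\cdot x-\lambda\cdot Bx)=\sum_i(r_i^\lambda)_+ .$$
Call $x\in[0,1]^n$ *compatible* with $\lambda$ if it attains this maximum, that is, if $x_i=s_i^\lambda$ whenever $r_i^\lambda\ne0$. Let $\hat x$ and $\hat\lambda$ be primal and dual optima. They are compatible by complementary slackness.

Suppose $\|\lambda\|\le\rho$ and $x$ is compatible with $\lambda$. Let $\lambda'\in\Gamma$ be a nearest grid point. Then $|r_i^\lambda-r_i^{\lambda'}|\le mLn^{-3}<n^{-2}$. So $x$ and $s^{\lambda'}$ differ only at the at most $4m$ indices with $|r_i^{\lambda'}|\le n^{-2}$. With Lemma 3.3(ii), this yields
$$\|Bx-Bs^{\lambda'}\|_\infty\le4mL,\qquad\|Bx-z+\kappa n\lambda\|_\infty\le2m^2n^{1/4}. \tag{5}$$

**Lemma 3.4.** *We have $\|\hat\lambda\|\le\rho$, and $\hat\lambda_j\ge m^{-2}n^{-1/2}$ whenever $z_j>0$. Moreover, every $x\in[0,1]^n$ satisfies*
$$u(x)+Z\ \ge\ \sum_{j\in P}\hat\lambda_j\,|(Bx)_j| . \tag{6}$$

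*Proof.* Suppose $\|\hat\lambda\|>\rho$. Set $\lambda=\rho\hat\lambda/\|\hat\lambda\|$ and $x=s^\lambda$. By (2) and (5),
$$\lambda\cdot Bx\le\rho\big(2\sqrt{mn}+2m^{5/2}n^{1/4}-\kappa m\sqrt n\big)<0 .$$
As $\hat\lambda-\lambda$ is a positive multiple of $\lambda$, we obtain
$$D(\hat\lambda)\ge g\cdot x-\hat\lambda\cdot Bx>g\cdot x-\lambda\cdot Bx=D(\lambda),$$
contradicting optimality.

Therefore (5) applies to $\hat\lambda$ and $\hat x$. Since $B\hat x\le0$, it gives $\kappa n\hat\lambda_j\ge z_j-2m^2n^{1/4}$. If $z_j>0$, the right side is at least $m^{-2}\sqrt n/2$ by (2). The lower bound follows because $\kappa<1/2$.

Finally, put $t=Bx$ and $\hat r=r^{\hat\lambda}$. Then
$$u(x)+Z=\sum_i\big((\hat r_i)_+-\hat r_ix_i\big)+\sum_{j\in P}\big(\alpha_j(t_j)_+-\hat\lambda_jt_j\big).$$
The first sum is nonnegative. Since $\alpha_j\ge m^{-3}\ge2\hat\lambda_j$, the $j$th term of the second is at least $\hat\lambda_j|t_j|$. □

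We have $u(\hat x)=-Z$, so (6) and Lemma 3.1 give
$$\min_{[0,1]^n}f=f(\hat x)=-Z. \tag{7}$$
Thus (4) minimizes the network over the solid cube, as claimed in the introduction.

**Handling Integrality:** We next show that binary states come much closer than $n^{-1/2}$ to the value $-Z$.

**Lemma 3.5.** *For every $\delta\in\mathbb R^d$ with $\|\delta\|\le m^2/4$, there is $s\in\{0,1\}^n$ such that*
$$\|Bs-B\hat x-\delta\|\le1/n,\qquad g\cdot s\ge Z-\rho\|\delta\|-O(m^8/n).$$

*Proof.* Let $\lambda'\in\Gamma$ be nearest to $\hat\lambda$, and put $t=B\hat x-Bs^{\lambda'}+\delta$. By (5), $\|t\|\le4m^{3/2}L+m^2/4\le m^2/2$. Take the set $S$ given by Lemma 3.3(iii) for $\lambda'$ and $t$. The vector $s^{\lambda'}$ vanishes on $S$. Setting these coordinates to one gives a binary state $s$ satisfying the first inequality.

This state differs from $\hat x$ at no more than $m^2+4m$ indices, each with $|\hat r_i|\le11m^6/n$. The second inequality now follows from
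$$g\cdot(s-\hat x)=\hat r\cdot(s-\hat x)+\hat\lambda\cdot(Bs-B\hat x). \qquad\square$$

*Proof of Proposition 2.4.* (i) Lemma 3.5 with $\delta=0$ gives a binary state at which every entry of $Bs$ is at most $1/n$. Since $\sum_j\alpha_j\le2m$ and $f\le u$, it follows that
$$\min_{\{0,1\}^n}f\le-Z+O(m^8/n).$$

Now let $s$ be binary with $v(s)\le v^*+2m^{-5}n^{-1/2}$. As $\sigma\ge1$, we have $f(s)\le u(s^0)+1<0$. Hence $s\ne0$, and Lemma 3.1 gives
$$u(s)=f(s)\le-Z+2m^{-5}n^{-1/2}+O(m^8/n).$$
For $j\in P$ with $z_j=w_j\cdot s^0>0$, Lemma 3.4 and $n\ge m^{25}$ imply
$$|w_j\cdot s|\le2m^{-3}+O(m^{10}n^{-1/2})\le m^{-2}.$$

(ii) We use the standard isolation argument [18]. Without conditioning on the earlier events, fix $B$ and all entries of $g$ except $g_i$. The least value of $u$ over binary states with $s_i=1$, minus the least value with $s_i=0$, is a constant minus $g_i$. Its magnitude is below $n^{-2}$ with probability at most $n^{-2}$.

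With probability at least $1-1/n$, this occurs for no $i$. Then $u$ has a unique binary minimizer, separated in value from all other binary states by at least $n^{-2}$. By Lemma 3.1, $f$ and $u$ have the same binary minimum and agree at every state where $f$ is within $1$ of it. The separation therefore holds for $f$, and for $v=\sigma f$. The same lemma gives $w_j\cdot s^*\ge0$ for $j\in Q$. □

## 4. ALGORITHMIC RESULTS

The tolerance in Theorem 2.3(a) cannot be increased by more than a polynomial in $m$.

**Theorem 4.1.** *Fix an integer $c\ge25$ and let $n=m^c$. There is a deterministic polynomial-time algorithm for Random MVS that w.h.p. outputs a state with error at most $m^4n^{-1/2}$.*

*Proof.* Write $\tilde a_j$ and $\tilde w_j$ for the truncated weights. For regular $a$, truncation preserves the sets $P$ and $Q$. The algorithm finds an optimal vertex of
$$\max\ H(x)=\sum_{j\in Q}|\tilde a_j|\,\tilde w_j\cdot x\quad\text{subject to}\quad\tilde w_j\cdot x\le-mL\ \ (j\in P),\quad x\in[0,1]^n .$$
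It rounds each fractional coordinate in a direction that does not decrease $H$, and outputs the resulting state $s$. If the program is infeasible, it outputs $0$.

Assume the events of Section 3. A vertex has at most $m$ fractional coordinates, so $\tilde w_j\cdot s\le0$ for all $j\in P$. Hence $\tilde v(s)\le-H(s)$.

Apply Lemma 3.5 with every entry of $\delta$ equal to $-(mL+1)$. The resulting state $s'$ has $w_j\cdot s'\le-mL-1/2$ for all $j\in P$, so it is feasible for the truncated program. As in (1), $H(x)$ is within $n^{-6}$ of $\sigma g\cdot x$ on the cube. Therefore
$$\tilde v(s)\le-H(s')\le-\sigma Z+\sigma\big(\rho m^2/4+O(m^8/n)\big)+n^{-6}.$$
By (1) and (7), $\tilde v\ge-\sigma Z-n^{-6}$ on the cube. Since $\sigma\le\sqrt{2m}$, the error is $O(m^{7/2}n^{-1/2})$, which is at most $m^4n^{-1/2}$. □

## 5. CONCLUSION

Under a worst-case lattice assumption, generating a binary state of minimum value is hard for almost all Gaussian networks with one hidden layer, zero biases, and $n=m^c$ inputs for a fixed integer $c\ge25$. Error $n^{-1/2-5/c}$ is out of reach in polynomial time, whereas error $n^{-1/2+4/c}$ is achieved by linear programming. For these networks, the difficulty thus lies in the last step from a low-value state to an optimal one. We have not optimized the constant $25$. Whether comparable hardness holds for wide, deep, or trained networks remains open.

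## 6. REFERENCES

[1] A. Velasquez, I. R. Alkhouri, B. Bissey, L. Barak, and G. K. Atia, "The minimum value state problem in actor-critic networks," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2022.

[2] K. He, X. Zhang, S. Ren, and J. Sun, "Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification," in *International Conference on Computer Vision*, 2015.

[3] G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," in *Computer Aided Verification*, 2017.

[4] M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," in *Reachability Problems*, 2021.

[5] V. Froese, M. Grillo, and M. Skutella, "Complexity of injectivity and verification of ReLU neural networks," in *Conference on Learning Theory*, 2025.

[6] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, "Parameterized hardness of zonotope containment and neural network verification," in *International Conference on Learning Representations*, 2026.

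[7] M. Soltanalian, "Random parameter noise does not make exact ReLU verification easy," *arXiv preprint arXiv:2607.14375*, 2026.

[8] A. Bogdanov and L. Trevisan, "On worst-case to average-case reductions for NP problems," *SIAM Journal on Computing*, vol. 36, no. 4, 2006.

[9] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," in *ACM Symposium on Theory of Computing*, 2025.

[10] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM Journal on Computing*, vol. 37, no. 1, 2007.

[11] A. Bogdanov, A. Rosen, and N. Vafa, "Statistically undetectable backdoors in deep neural networks," preprint.

[12] M. E. Dyer and A. M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Mathematics of Operations Research*, vol. 14, no. 1, 1989.

[13] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," *Mathematical Programming*, vol. 197, 2023.

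[14] M. Ajtai, "Generating hard instances of lattice problems," in *ACM Symposium on Theory of Computing*, 1996.

[15] C. Gentry, C. Peikert, and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," in *ACM Symposium on Theory of Computing*, 2008. Full version: Cryptology ePrint Archive, Report 2007/432.

[16] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *Journal of Cryptology*, vol. 9, no. 4, 1996.

[17] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: The highly noisy case," *SIAM Journal on Discrete Mathematics*, vol. 13, no. 4, 2000.

[18] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, no. 4, 2006.
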